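# Learning Curves of Linear Dynamical Systems with Many Redundant Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear dynamical system with redundant hidden states is a singular model. Its Bayesian generalization error has been analyzed when the number $n$ of training sequences diverges and the number $q$ of states is fixed. This paper treats $n$ and $q$ together. We assume a stable true system, sufficiently long sequences, a normal prior whose state matrix has limiting spectral radius below one, and either full-rank true process noise or boundedly many noise channels. The cumulative generalization error is then given by an explicit maximum over two variables, with a remainder bound uniform in $n$ and $q$. For large systems and sequences that are not excessively long, this determines the learning curve to leading order. With one output and one noise channel, the fixed-$q$ learning coefficient is approached only when $n$ is exponential in $q$. Under further conditions on the noise channels, we also find the a posteriori spectrum of the state matrix, and the threshold exponent of $n$ at which the slowest true mode emerges from it.

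**Keywords:** Linear Dynamical Systems, Bayesian Learning, Singular Models, Random Matrices

## 1 Introduction

A linear dynamical system explains a time series through a hidden state vector. The dimension of that vector is rarely known, so the learning model often has more states than the true one. A basic question is how much predictive accuracy the redundant states cost.

Redundant states make the model singular. The algebraic geometrical method [18] describes the error of such a model by a *learning coefficient*, which is known for reduced rank regression [1] and factor analysis [6], among others. Naito and Yamazaki [14] applied the method to a one-dimensional system learning white noise. They bounded the error, examined by experiment whether the bound holds for finite data, and pointed to the detection of the hidden dimension as a problem to be solved. They later treated general dimensions [15]. In these analyses the model is fixed while $n\to\infty$, so they do not say how many data are needed before the coefficient applies.

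Other work lets the width grow. Wide linear recurrent networks behave as convolutions with geometrically decaying weights [10], and the range of validity of infinite-width signal propagation is studied in [16]. A mean-field theory of the a posteriori distribution is developed in [3], where an outlying eigenvalue accompanies a phase transition. For deep linear networks, whose layers are not shared, exact finite-width evidence is available [13]. To our knowledge, no previous result on dynamical systems joins the wide limit to the singular one.

The present paper derives the curve that joins them. We assume a stable true system, long enough sequences, and a normal prior of spectral radius $\sigma<1$. We also require full-rank true process noise or boundedly many noise channels. Theorem 4.1 then gives the cumulative error with a uniform remainder bound.

For example, take one output, one noise channel, a true system other than white noise, and a sequence length of about $2q$. As $q\to\infty$ with $n=e^{sq}$, the product of $n$ and the generalization error, locally averaged in $s$, is asymptotic to

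$$\frac{qx}{2},\qquad\text{where}\quad x\log\frac1{\sigma^2(1-x)}=s. \tag{1}$$

The learning coefficient corresponds to the endpoint $x=1$. In this example $x$ is also the fraction of the eigenvalues of the state matrix that the data push onto a single circle (Theorem 4.2). For a fixed number of noise channels and polynomial $n$, Theorem 4.3 shows when true modes slower than $\sigma$ appear in the spectrum.

Section 2 defines the system and the prior. Section 3 relates the error to prior probabilities. Section 4 states and proves the results, and Section 5 discusses them.

## 2 Linear Dynamical Systems

The learning model is

$$z_{t+1}=Az_t+D\xi_t,\qquad x_t=Cz_t+\xi'_t,\qquad z_1=0, \tag{2}$$

where $z_t\in\mathbf R^q$, $x_t\in\mathbf R^p$, and the noises $\xi_t\in\mathbf R^m$, $\xi'_t\in\mathbf R^p$ are independent and standard normal. The parameter is $w=(A,C,D)$. We call $m$ the number of noise channels. The formulation in [14] has $m=q$.

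A sequence is $X=(x_1,\dots,x_T)$, with law $P_w$. Let $W$ be the vertical stack of the blocks $W_j=CA^jD$, $0\le j\le T-2$, and put $M=WW^\top$. The output $x_1$ is independent of the others and carries no information on $w$. The others have covariance

$$\Sigma=I+\sum_{k=0}^{T-2}S^kM(S^k)^\top,\qquad\text{so that}\quad M=(\Sigma-I)-S(\Sigma-I)S^\top, \tag{3}$$

where $S$ is the block down-shift.

The true system $(A_*,C_*,D_*)$ is observable and controllable and has $r$ states. The spectral radius $a_*$ of $A_*$ is less than one, and $D_*\in\mathbf R^{r\times\rho}$ has full column rank. White noise is the case $r=\rho=a_*=0$. An asterisk marks quantities of the true system. We assume $\max(\rho,1)\le m\le q$.

Under the a priori distribution $\varphi$, all entries are independent, with

$$A_{ik},\,C_{ik}\sim\mathcal N(0,\sigma^2/q),\qquad D_{ik}\sim\mathcal N(0,1/m),\qquad 0<\sigma<1. \tag{4}$$

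The true system, $p$ and $\sigma$ are fixed. Positive constants $c,c'$, which may change from line to line, and constants in $O(\cdot)$ do not depend on $n,q,m,T$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. Matrix indices start from zero.

We use the following staircase form, obtained by the Householder reduction familiar in random matrix theory [7].

**Lemma 2.1** *Consider a system with $q'$ states and the variances of Eq. 4. After an orthogonal change of basis depending on $(A,C)$, the matrix $B=\binom CA$ has independent entries as follows:*

- *$B_{ik}\sim\mathcal N(0,\sigma^2/q)$ for $k<i$, and $B_{ik}=0$ for $k>i$.*
- *$B_{ii}=\beta_i>0$, where $q\beta_i^2/\sigma^2\sim\chi^2_{q'-i}$.*

*The matrix $D$ keeps its law and is independent of $B$. For $i<q'$, row $i$ of $W$ is*

$$f_i=d_iD_i+\sum_{k<i}c_{ik}(B)D_k,\qquad d_i=\beta_i\beta_{i-p}\beta_{i-2p}\cdots, \tag{5}$$

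*where $D_k$ denotes row $k$ of $D$.*

**Proof:** For $i=0,1,\dots,q'-1$, transform the coordinates $i,\dots,q'-1$ orthogonally so that this part of row $i$ of $B$ becomes $(\beta_i,0,\dots,0)$. Earlier rows vanish in these columns. The accompanying left multiplication of $A$ mixes only rows of $B$ with index at least $i+p$. Hence the later rows of $B$, and $D$, remain independent normal. By induction, row $i$ of the stack $(C;CA;\dots)$ ends in column $i$ with the entry $d_i$. This gives Eq. 5.

**End of Proof**

## 3 Bayesian Learning and the Generalization Error

Let $X^n=(X_1,\dots,X_n)$ be independent sequences from $P_*$. For a set $\mathcal S$ of parameters, put

$$Z_n(\mathcal S)=\int_{\mathcal S}\prod_{i=1}^n\frac{dP_w}{dP_*}(X_i)\,\varphi(dw).$$

Write $Z_n$ for the integral over all parameters. The a posteriori probability of $\mathcal S$ is $Z_n(\mathcal S)/Z_n$, and the predictive distribution is the a posteriori mean of $P_w$.

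The generalization error $G(n)$ is the expected Kullback information from $P_*$ to the predictive distribution. By the chain rule, the cumulative error is

$$F(n)=\sum_{i=0}^{n-1}G(i)=-E[\log Z_n]. \tag{6}$$

For a fixed model, under analyticity and compactness assumptions, $F(n)/\log n$ converges to the learning coefficient [18]. We need estimates that are uniform in the model, and start from the prior-mass and testing method [11]. Define

$$U(\varepsilon)=\{w:\|M-M^*\|_\infty\le\varepsilon\}.$$

**Lemma 3.1** *(a) Put $h=p^2T^4n\varepsilon^2$. Then $F(n)\le-\log\varphi(U(\varepsilon))+h$. Moreover, for $u>0$,*

$$P_*^n\big(Z_n\le\varphi(U(\varepsilon))e^{-u}\big)\le\frac{h+1}u,\qquad P_*^n(Z_n\le e^{-u})\le\frac{F(n)+1}u. \tag{7}$$

*(b) For $0<\delta\le1$ there is an event $\mathcal E$ with $P_*^n(\mathcal E^c)\le c'T^2e^{-cn\delta^2}$ such that, for every $\mathcal S$,*

$$E[1_{\mathcal E}Z_n(\mathcal S)]\le\varphi(\mathcal S\cap U(\delta))+2e^{-cn\delta^2}, \tag{8}$$

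$$F(n)\ge-P_*^n(\mathcal E)\log\big(\varphi(U(\delta))+2e^{-cn\delta^2}\big)-\log2. \tag{9}$$

**Proof:** (a) Since $\Sigma,\Sigma^*\succeq I$, the symmetrized Kullback information is at most $\|\Sigma-\Sigma^*\|_F^2$. By Eq. 3, this is at most $h/n$ on $U(\varepsilon)$. Thus $Z'=Z_n(U(\varepsilon))/\varphi(U(\varepsilon))$ satisfies $-E\log Z'\le h$ by Jensen's inequality. Both $Z'$ and $Z_n$ have mean one, so the positive parts of their logarithms have mean at most one. Markov's inequality gives Eq. 7.

(b) Let $\mathcal E$ be the event that the sample second-moment matrix is within $\delta/4$ of $\Sigma^*$ entrywise. By stability, the diagonal of $\Sigma^*$ is bounded by a constant $c_1$. Bernstein's inequality therefore bounds $P_*^n(\mathcal E^c)$.

If $w\notin U(\delta)$, Eq. 3 gives $\|\Sigma-\Sigma^*\|_\infty>\delta/2$. When the diagonal of $\Sigma$ is at most $2c_1+2$, Bernstein's inequality gives $P_w^n(\mathcal E)\le2e^{-cn\delta^2}$. Otherwise $\mathcal E$ forces a sample variance below half its mean, which has probability at most $e^{-cn}$.

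Integrating over $w$ gives Eq. 8. Finally, $F(n)$ is the Kullback information from $P_*^n$ to $\int P_w^n\varphi(dw)$, and data processing through $1_{\mathcal E}$ gives Eq. 9.

**End of Proof**

## 4 Analysis of the Generalization Error

This section first determines $F(n)$ and then examines the a posteriori distribution. Put

$$L=\log\frac nm,\qquad g=\log\frac1{\sigma^2},\qquad K=\min\big(\lfloor q/p\rfloor,\lceil L/g\rceil\big),\qquad R=\min(q,mL)\log^2T+L.$$

For real $k_1,k_2\in[0,K]$, define

$$\lambda=p\Big(\frac{\rho k_1}2+\frac{(m-\rho)k_2}4\Big),\qquad t_j=\rho(k_1-j)_++(m-\rho)(k_2-j)_+.$$

The learning curve will be

$$\Phi=\max_{k_1,k_2}\Big\{\lambda L+\frac p2\sum_{j=0}^{K-1}\int_0^{t_j}\log\Big(\sigma^2\Big(1-\frac{pj+t}q\Big)\Big)dt\Big\}, \tag{10}$$

where the maximum is subject to $pj+t_j\le q$ for all $j<K$. Informally, $k_1$ and $k_2$ count the time lags that the data resolve in the true and the redundant noise channels.

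### 4.1 Theoretical analysis

**Theorem 4.1** *In the setting of Section 2, assume that $T\ge K+r+1$, and that either $\rho=r$ or $m$ is bounded by a fixed constant. If $L$ and $q$ exceed a constant, then*

$$\Phi-O(R)\le F(n)\le\Phi+O(R+q). \tag{11}$$

*If moreover $a_*<\sigma$, then $F(n)=\Phi+O(R)$.*

**Proof:** Steps 1–3 give the lower bound and Steps 4–6 the upper bounds.

*Step 1: The maximizer.* Put $\nu_j=q-pj$ and

$$\psi_\nu(t)=\frac12\int_0^t\log\frac{\sigma^2(\nu-t')}q\,dt'\le0.$$

We enlarge the problem in Eq. 10. For $u,v\in[0,1]^K$, set

$$t_j=\sum_{i\ge j}\big(\rho u_i+(m-\rho)v_i\big),\qquad k_1=\sum_j u_j,\qquad k_2=\sum_j v_j,$$

and maximize $\lambda L+p\sum_j\psi_{\nu_j}(t_j)$ subject to $t_j\le\nu_j$.

At a maximizer, every $t_j<\nu_j$. Otherwise, multiplying $(u,v)$ by $1-\eta$ would gain order $\eta\log(1/\eta)$ and lose only order $\eta$. Define

$$b_j=\frac{\sigma^2(\nu_j-t_j)}q,\qquad\ell_j=\sum_{i\le j}\log b_i.$$

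The partial derivatives in $u_j$ and $v_j$ are $\frac{p\rho}2(L+\ell_j)$ and $\frac{p(m-\rho)}2(\frac L2+\ell_j)$. The sequence $\ell_j$ decreases by at least $g$ at each step. Hence $u$ and $v$ have the form $(1,\dots,1,*,0,\dots,0)$, where a vector with zero weight may be taken to be zero. So the enlarged maximum equals $\Phi$.

Substitute $\psi_{\nu_j}(t_j)=I_j+\frac{t_j}2\log b_j$, where

$$I_j=\frac12\Big(\nu_j\log\frac{\nu_j}{\nu_j-t_j}-t_j\Big)\ge0.$$

The signs of the partial derivatives then give

$$\Phi=p\sum_{j<K}\Big[I_j+\frac\rho2(L+\ell_j)_++\frac{m-\rho}2\Big(\frac L2+\ell_j\Big)_+\Big]. \tag{12}$$

If $t_j>0$, then $\ell_j\ge-L$. We therefore have

$$\sum_{j:\,t_j>0}\log\frac1{b_j}\le L,\qquad t_0\le\min(q,mK),\qquad0\le\Phi\le\frac{pt_0L}2. \tag{13}$$

We will also use $K\log m\le K\log K+m=O(R)$ and $t_0\log L=O(R)$. For the latter, either $K=\lceil L/g\rceil$ and $L=O(T)$, or else $q=O(T)$ and $t_0\log L\le t_0\log q+L$.

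*Step 2: An upper bound on prior mass.* By observability, there is a set $P$ of $\rho$ indices below $pr$ such that the corresponding rows $W_P^*$ form an invertible matrix. Write $f_i^*=\alpha_iW_P^*$. The row vectors $\alpha_i$ are bounded, by stability. Put $e_i=f_i-\alpha_iW_P$.

Let $\delta\le\delta_0$, a small constant. On $U(\delta)$ we have

$$W_PW_P^\top\succeq cI,\qquad\|e_i\|^2\le c'\delta,\qquad\|e_iW_P^\top\|\le c'\delta.$$

Hence the projection of $e_i$ onto the $\rho$-dimensional row space of $W_P$ has norm at most $c'\delta$.

Use the coordinates of Lemma 2.1. For $pr\le i<q$, condition on $B,D_0,\dots,D_{i-1}$. Then $W_P$ is fixed, and $e_i$ is normal with covariance $(d_i^2/m)I$. A $k$-dimensional projection of it lies in a given ball of radius $y$ with probability at most $(emy^2/(kd_i^2))^{k/2}$. Apply this to the row space of $W_P$ and to its orthogonal complement. For any $u',v'\in[0,1]$, the conditions on $e_i$ have conditional probability at most

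$$(c'm\delta^2/d_i^2)^{\rho u'/2}\,(c'\delta/d_i^2)^{(m-\rho)v'/2}. \tag{14}$$

Put $c_0=p(r+1)$. Lower the last nonzero entries of $(u,v)$ to obtain $(u',v')$ with tail sums $t'_j=(t_j-c_0)_+$. The corresponding $\lambda'$ satisfies $\lambda-pc_0/2\le\lambda'\le\lambda$.

Apply Eq. 14 successively, with exponents $(u'_j,v'_j)$, to the rows $i=p(j+r)+l$ with $0\le l<p$ and $t'_j>0$. These rows exist because $T\ge K+r+1$. They satisfy $q-i\ge\nu_j-c_0+1>1$.

The resulting product of powers of the $d_i$ is $\prod_i\beta_i^{-\tau_i}$. Here $\tau_i=t'_j$ on the rows just used, $\tau_i=t'_0$ for $i<pr$, and $\tau_i=0$ otherwise.

If $q\beta^2/\sigma^2$ is $\chi^2$ with at least $\nu+1$ degrees of freedom and $t\le\nu$, then

$$E\beta^{-t}\le\Big(\frac{2\sigma^2}q\Big)^{-t/2}\frac{\Gamma((\nu+1-t)/2)}{\Gamma((\nu+1)/2)}\le e^{-\psi_\nu(t)},$$

because $(\log\Gamma)'(y+\frac12)\ge\log y$. For $t_j>c_0$ we also have $\psi_{\nu_j-c_0}(t_j-c_0)\ge\psi_{\nu_j}(t_j)$. The first $pr$ factors contribute $e^{O(t_0)}$, since $-\psi_q(t_0)\le(g+1)t_0/2$.

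Let $Q$ be the law of $B$ reweighted by $\prod_i\beta_i^{-\tau_i}$ and normalized. For every event $\mathcal S$ depending only on $B$, we have shown

$$\varphi(\mathcal S\cap U(\delta))\le\delta^{2\lambda'}\exp\Big(-p\sum_j\psi_{\nu_j}(t_j)+O(R)\Big)Q(\mathcal S). \tag{15}$$

*Step 3: The lower bound on $F(n)$.* Take $\delta^2=c'e^{-L}L^2\log T$ with $c'$ large. If $\delta>\delta_0$, then $L=O(\log T)$. Eq. 13 gives $\Phi=O(R)$, and $F(n)\ge0$ suffices. Otherwise Eq. 15 becomes

$$\varphi(\mathcal S\cap U(\delta))\le e^{-\Phi+O(R)}Q(\mathcal S). \tag{16}$$

Since $\Phi=O(mL^2)$, the choice of $\delta$ gives $e^{-cn\delta^2}\le e^{-2\Phi}$ and $P_*^n(\mathcal E^c)\Phi=O(1)$. Eq. 9 now yields $F(n)\ge\Phi-O(R)$.

*Step 4: Systems with a small response.* Put $\varepsilon=e^{-L/2}T^{-2}$. Consider $q'$ states, where $q-r\le q'\le q$. Split $D=(D^{(1)},D^{(2)})$ into its first $\rho$ and its remaining columns. We construct an event of probability at least $e^{-\Phi-O(R)}$ on which

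$$\|CA^kD^{(1)}\|\le c'\varepsilon,\qquad\|CA^kD^{(2)}\|\le c'\sqrt\varepsilon\qquad\text{for all }k\ge0. \tag{17}$$

Partition $B$ into blocks $B_{[jk]}$ of size $p$, the last ones possibly smaller. Put $\sigma_1=(1+\sigma)/2$ and

$$\omega_j=\begin{cases}(1+3/K)\sqrt{b_j}&j<K,\\ \sigma_1&j\ge K,\end{cases}\qquad\Omega_j=\omega_0\cdots\omega_j,\qquad\Omega_{-1}=1.$$

Since $K$ is large, every $\omega_j\le\sigma_1$. Fix a small constant $\eta_0$, and impose the following independent conditions, where the index $i$ lies in block $j$.

- **(E1)** If $j<K$, then $b_j\big(1-\frac1{2\sqrt{\nu_j}}\big)\le\beta_i^2\le b_j$. If $j\ge K$, then $\beta_i\le\sigma+\eta_0$.
- **(E2)** All normal entries of $B$ have modulus at most $\eta_0$. For $j<K$, those of $B_{[jj]}$ have modulus at most $\sqrt{b_j}/(pK)$, and those of $B_{[jk]}$, $k<j$, at most $\eta_0\sigma_1^{(k-j)/2}/K$.
- **(E3)** $\|D_i^{(1)}\|\le\varepsilon/\Omega_j$ and $\|D_i^{(2)}\|\le\sqrt\varepsilon/\Omega_j$.

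Multiply the state coordinates in block $j$ by $\Omega_j$. This replaces $B_{[jk]}$ by $\Omega_{j-1}B_{[jk]}/\Omega_k$. For small $\eta_0$, the sum of the norms of the blocks in block row $j<K$ is at most $\frac{K+1}{K+3}+\frac1K\le1$. For $j\ge K$ it is at most a constant $\sigma_3<1$. The block row sum of the rescaled $CA^k$ is therefore at most one, and (E3) gives Eq. 17. The same argument with every $\omega_j$ replaced by $\sigma_1$ gives

$$\|CA^k\|\le\sigma_3^k. \tag{18}$$

We now compute the *cost* of each condition, meaning minus the logarithm of its probability.

For (E1) with $j<K$, put $x=\nu_j-t_j$ and $h=x/(2t_j+2\sqrt{\nu_j})$. The relevant $\chi^2$ variable has between $\max(1,\nu_j-p-r)$ and $\nu_j$ degrees of freedom. By Stirling's formula, its density at $x$ is at least $ce^{-I_j}\sqrt{\nu_j}/x$. On $[x-h,x]$ its logarithmic derivative is at most $(t_j+h)/x\le1/h$. This interval therefore has probability at least $ce^{-I_j}/(1+t_j)$. The conditions with $j\ge K$ cost $O(1)$ in total. So (E1) costs at most $p\sum_j I_j+O(R)$.

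For the other conditions we use a simple estimate. If $\xi$ is a centered isotropic normal vector in $\mathbf R^k$ with $E\|\xi\|^2\le1$, the cost of $\|\xi\|\le y$ is at most $k\log^+(1/y)+\log2$. For $y\ge2$ it is also at most $2/y^2$.

In (E2), the uniform bound $\eta_0$ costs $O(q^2e^{-cq})=O(1)$. The off-diagonal blocks cost $O(K\log^2K)$. The diagonal blocks cost

$$O\Big(K\log K+\sum_j\log^+\frac1{\nu_j-t_j}\Big)=O(K\log K+L)$$

by Eq. 13. So (E2) costs $O(R)$.

In (E3), use $\Omega_j\le e^{3+\ell_j/2}$ for $j<K$. Apart from $O(K)$, these blocks cost at most

$$p\sum_{j<K}\Big[\rho\Big(\frac{L+\ell_j}2+c'\log T\Big)_++(m-\rho)\Big(\frac{L/2+\ell_j}2+c'\log T\Big)_+\Big].$$

At most $k_1+O(\log T)$ of the first terms and $k_2+O(\log T)$ of the second are nonzero. Deleting $c'\log T$ therefore changes the sum by $O(t_0\log T+m\log^2T)=O(R)$.

If $K=\lceil L/g\rceil$, then $\Omega_{K-1}\le e^{3-L/2}$, and the later blocks cost $O(m\log^2T)$ by geometric decay. Otherwise there is at most one later block. It obeys the bound for block $K-1$, which is $O(L+m\log T)$ because $t_{K-1}\le\nu_{K-1}<2p$.

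By Eq. 12, the total cost is at most $\Phi+O(R)$.

*Step 5: Adding the true system by a direct sum.* We show that

$$\varphi(U(c'\varepsilon))\ge e^{-\Phi-O(R+q)}. \tag{19}$$

Since $nT^4\varepsilon^2=m$, Lemma 3.1(a) then completes the proof of Eq. 11. For $r=0$, Step 4 already gives Eq. 19 without the term $q$. Assume $r\ge1$.

Let $\bar w=(\bar A,\bar C,\bar D)$ and $w'=(A',C',D')$ be independent systems with $r$ and $q'=q-r$ states and the variances of Eq. 4. For $V_1\in\mathbf R^{r\times q'}$ and $V_2\in\mathbf R^{q'\times r}$ of Frobenius norm at most one, let $w$ be the direct sum $\bar w\oplus w'$ transformed by

$$\begin{pmatrix}I&V_1\\0&I\end{pmatrix}\begin{pmatrix}I&0\\V_2&I\end{pmatrix}.$$

The response of $w$ is the sum of the two responses.

We compute the Jacobian of $(\bar w,w',V_1,V_2)\mapsto w$ as for the partial Schur decomposition [9]. The right factor creates the lower block $V_2\bar A-A'V_2$. For the left factor, the upper block of the differential, conjugated back, is $dV_1A'-\bar A\,dV_1$. Both factors have determinant one. So the Jacobian is

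$$\mathcal J=\prod_{\zeta\in\operatorname{spec}\bar A}|\det(\zeta I-A')|^2.$$

Almost every $w$ has at most $q^r$ preimages. Indeed, a choice of $r$ eigenvalues determines the two invariant subspaces, and these determine $V_1,V_2$.

Suppose that the direct sum has state and output matrices of norm $O(1)$, and a noise matrix of norm $O(\sqrt{q/m})$. The transformation and its inverse differ from $I$ by matrices of bounded rank and norm. It therefore changes the exponent of the normal density by $O(q)$. The $2rq'$ additional entries of $A$ have normalizing factor $(q/(2\pi\sigma^2))^{rq'}$, and the domain of $(V_1,V_2)$ has volume at least $(c/q)^{rq'}$. Hence, for any set $\mathcal G$ of pairs with these norm bounds and with $\bar w\oplus w'\in U(c'\varepsilon)$,

$$\varphi(U(c'\varepsilon))\ge e^{-O(q)}E[1_{\mathcal G}\mathcal J]. \tag{20}$$

We first choose $\bar w$. Take a basis of the true system with $D_*=\binom{I_\rho}0$. Rotate the noise channels so that the top $\rho$ rows of $\bar D$ become lower triangular with positive diagonal. This preserves $M$ and the laws of $D'$ and the other rows of $\bar D$. The triangular part has independent scaled $\chi$ and normal entries.

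Require $\bar A,\bar C,\bar D^{(1)}$ to be within $\varepsilon$ of $A_*,C_*,D_*$ entrywise, and the rows of $\bar D^{(2)}$ to have norm at most $\sqrt\varepsilon$. The top $\rho$ rows of $\bar D^{(2)}$ already vanish, so the cost is

$$O\big(q+(1+(r-\rho)m)\log(1/\varepsilon)\big)=O(q+R).$$

This is where we use that $\rho=r$ or $m$ is bounded.

Impose (E1)–(E3) on $w'$. By stability and Eq. 17, the direct sum has $W_k=(W_k^*+O(\varepsilon),\,O(\sqrt\varepsilon))$ uniformly in $k$. It thus lies in $U(c'\varepsilon)$.

At a further cost $O(q)$, require $\beta_i^2\ge\sigma^2(q'-i)/(2q)$ in the blocks $j\ge K$. With (E1) and Eq. 13, this gives $\prod_{i\ge p}\beta_i\ge e^{-O(q+L)}$.

Under all these conditions, the normal entries of $B$ and the rows of $D'$ remain independent, symmetric and sub-Gaussian at their original scales. The standard net argument gives the required norm bounds with conditional probability at least $0.9$.

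It remains to bound $\mathcal J$. The determinant $\det(\zeta I-A')$ is affine in each of the $p$ entries $A'_{q'-p+l,\,l}$, $0\le l<p$. By the staircase form, the coefficient of their product is $\pm\prod_{i\ge p}\beta_i$. These entries have conditional densities $O(q)$. Integrating them one at a time gives, for every complex $\zeta$,

$$E|\det(\zeta I-A')|^{-1/2}\le e^{O(q+L)}.$$

By Markov's inequality, $\mathcal J\ge e^{-O(q+L)}$ with conditional probability at least $0.9$. Eq. 20 now gives Eq. 19.

*Step 6: Adding the true system by interpolation.* Fix $0<\sigma_2<\sigma$, and let $J=\lceil c'(L+\log T)\rceil\ge K$ with $c'$ large. If $mJ>cq$ for a small constant $c$, then $q=O(R)$ and Step 5 suffices. Assume $mJ\le cq$, and condition on (E1) and (E2) with $q'=q$.

Let $\hat B$ be the leading $pJ\times pJ$ submatrix of $B$. With conditional probability at least $1/2$, its strictly lower part has norm $O(\sqrt{J/q})$ and its diagonal entries are at least $(\sigma+\sigma_2)/2$. Then $\|\hat B^{-1}\|\le1/\sigma_2$.

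Given $p\times\rho$ targets $Y_0,\dots,Y_{J-1}$, define $q\times\rho$ matrices $V^{(j)}$ supported on the first $J$ blocks by $V^{(J)}=0$ and

$$V^{(j)}=\hat B^{-1}\binom{Y_j}{\text{the first }J-1\text{ blocks of }V^{(j+1)}}.$$

Then $CV^{(j)}=Y_j$, and $AV^{(j)}-V^{(j+1)}$ vanishes in its first $J-1$ blocks. This difference is annihilated by $CA^k$ for $k\le J-2$. Hence $V=V^{(0)}$ satisfies

$$CA^jV=Y_j\quad(j<J),\qquad\|V\|_F\le\sum_{j<J}\sigma_2^{-j-1}\|Y_j\|_F. \tag{21}$$

The set of $D$ defined by (E3) is symmetric. As in the theory of Gaussian priors [17], translating it by $(V,0)$ multiplies its probability by at least $e^{-m\|V\|_F^2/2}$.

If $a_*<\sigma$, take $\sigma_2>a_*$ and $Y_j=W_j^*$. Then $\|V\|_F=O(1)$. For $j\ge J$, both $W_j^*$ and $CA^jV$ are $O(\varepsilon)$, by stability and Eq. 18. The translated event therefore lies in $U(c'\varepsilon)$, and it has probability at least $e^{-\Phi-O(R)}$. Lemma 3.1(a) gives $F(n)\le\Phi+O(R)$.

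**End of Proof**

The maximum can be evaluated in the main regimes. For $\rho\ge1$ and $0\le y<y_{\max}=1/\max(p,\rho)$, put

$$\Xi(y)=-\int_0^y\log\big(\sigma^2(1-pu-\rho(y-u))\big)du.$$

This function is strictly increasing. Let $y(s)$ be its inverse, extended by $y_{\max}$ beyond its range. Define

$$\kappa(s)=\begin{cases}\dfrac{p\rho}2\,y(s)&\text{if }m=\rho\ge1,\\[2mm]\dfrac p4+\dfrac{pr}4\,y(s/2)&\text{if }m=q,\ \rho=r\ge1.\end{cases} \tag{22}$$

Its limit $\kappa(\infty)$ is $\min(p,\rho)/2$ in the first case and $(p+\min(p,r))/4$ in the second.

**Corollary 4.1** *Assume the conditions of Theorem 4.1.*

*(i) Let $L\to\infty$, $L=o(q)$ and $\log^2T=o(L)$. If $m$ is fixed, and either $a_*<\sigma$ or $q=o(L^2)$, then*

$$F(n)\sim\frac{p(3\rho+m)}{16g}(\log n)^2.$$

*If instead $m=q$ and $\rho=r$, then $F(n)\sim\frac{pq}4\log(n/q)$.*

*(ii) In either case of Eq. 22, let $q\to\infty$, $L/q\to s\in(0,\infty)$ and $\log^2T=o(q)$. Then*

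$$\frac{F(n)}{q^2}\to\int_0^s\kappa(s')\,ds'.$$

*Consequently, if $n_1,n_2$ satisfy these conditions with the same $T$ and limits $s_1<s_2$, then*

$$\frac1{\log(n_2/n_1)}\sum_{n_1\le n<n_2}G(n)\sim\frac q{s_2-s_1}\int_{s_1}^{s_2}\kappa(s)\,ds. \tag{23}$$

*(iii) In either case of Eq. 22, fix $q$ and $T$ and let $n\to\infty$. Every limit point of $F(n)/\log n$ is $q\kappa(\infty)+O(1)$.*

The left side of Eq. 23 is asymptotically the average of $nG(n)$ with weights $1/n$. Eq. 1 is the case $p=m=\rho=1$.

**Proof:** For fixed $m$ and $L=o(q)$, the integrand in Eq. 10 is $-g+o(1)$. The objective is therefore

$$p\rho\Big(\frac{k_1L}2-\frac{gk_1^2}4\Big)+p(m-\rho)\Big(\frac{k_2L}4-\frac{gk_2^2}4\Big)+o(L^2).$$

Its main part is maximized at $k_1=L/g$ and $k_2=L/(2g)$. This gives the first formula.

For $m=\rho$ and $L/q\to s$, put $k_1=yq$. The function $\psi_\nu(t)/q$ is continuous in $(\nu/q,t/q)$ on its closed domain, so the Riemann sums converge uniformly. The objective divided by $q^2$ tends to

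$$\frac{p\rho}2\Big(sy-\int_0^y\Xi(y')\,dy'\Big).$$

The unique maximizer is $y(s)$. The restriction $y\le s/g$ does not affect it, because $\Xi(y)\ge gy$. The maximum is $\frac{p\rho}2\int_0^sy(s')ds'$.

For $m=q$, the constraint at $j=0$ gives $(m-\rho)(k_2-1)_+\le\rho$. Restricting to $k_2\le1$ thus changes $\Phi$ by $O(L)$. Then $k_2$ enters the sum only through $\psi_q(t_0)=O(q)$, and its largest feasible value gives $\lambda=pq/4+p\rho k_1/4+O(1)$. Up to $O(q+L)$, the objective is $pqL/4$ plus the objective for $m=\rho$ with $L/2$ in place of $L$. This proves the remaining formulas for $\Phi$ in (i) and (ii). In each regime, the remainder in Theorem 4.1 is of smaller order.

For (iii), $R/L\to1$ and $\Phi/L$ tends to the largest feasible $\lambda$. The largest feasible $k_1$ is $qy_{\max}+O(1)$, which gives $q\kappa(\infty)+O(1)$.

**End of Proof**

### 4.2 The a posteriori distribution

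We next examine the eigenvalues of $A$. A statement holds *a posteriori* if its a posteriori probability tends to one in $P_*^n$-probability. Under the prior, the empirical eigenvalue distribution $\mu_A$ tends to the uniform law on the disc of radius $\sigma$.

**Theorem 4.2** *Let $m=\rho=p$, and assume the conditions of Corollary 4.1(ii). Define $x\in(0,1)$ by*

$$x\log\frac1{\sigma^2(1-x)}=ps,$$

*and put $\varrho=\sigma\sqrt{1-x}$. Let $\mu_x$ have density $1/(\pi\sigma^2)$ on $|z|<\varrho$, and mass $x$ spread uniformly on $|z|=\varrho$. Then, for every weak neighborhood $\mathcal U$ of $\mu_x$, we have $\mu_A\in\mathcal U$ a posteriori. Moreover, $\kappa(s)=px/2$.*

**Proof:** Here $x=py(s)$, which gives the last assertion. We may take $\mathcal U$ open.

We use the theorem of Ben Arous and Zeitouni [4]. Under $\varphi$, the measure $\mu_A$ satisfies a large deviation principle on the conjugation-symmetric probability measures, with speed $q^2$ and good rate function

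$$\mathcal I(\mu)=\frac12\int\frac{|z|^2}{\sigma^2}d\mu-\frac12\iint\log\frac{|z-z'|}\sigma\,d\mu\,d\mu-\frac38.$$

The measure $\mu_x$ is the known equilibrium measure with a hard wall [5]. Indeed, its logarithmic potential on the disc $|z|\le\varrho$ is $|z|^2/(2\sigma^2)$ plus a constant. By strict convexity, it is the unique minimizer of $\mathcal I$ among measures on that disc. Direct integration gives, with $b=1-x$,

$$\mathcal I(\mu_x)=\frac b2-\frac{b^2}8-\frac38-\frac{\log b}4=\frac12\int_0^xv\log\frac{1-v}{1-x}\,dv. \tag{24}$$

Now consider $Q$ from Step 2. The proof of Corollary 4.1 shows that $pk_1/q\to x$, so $\tau_i=(xq-i)_++o(q)$ uniformly. Under $Q$, the entries of $B$ are independent and the normal entries keep their law. The variable $q\beta_i^2/\sigma^2$ is $\chi^2$ with $q-\max(i,xq)+o(q)$ degrees of freedom. We claim that, for every $\eta>0$,

$$\log\frac{dQ}{d\varphi}\le(\mathcal I(\mu_x)+\eta)q^2\quad\text{and}\quad\mu_A(|z|>\varrho+\eta)\le\eta \tag{25}$$

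outside a set of $Q$-probability at most $e^{-c_\eta q^2}$.

For the first inequality, Stirling's formula and Eq. 24 give

$$\log\frac{dQ}{d\varphi}=\mathcal I(\mu_x)q^2+\sum_i\tau_i\log\frac\varrho{\beta_i}+o(q^2).$$

For small fixed $\theta>0$, Stirling's formula also gives $E_Q\prod_i(\varrho/\beta_i)^{\theta\tau_i}=e^{O(\theta^2q^2)+o(q^2)}$. Markov's inequality applies.

For the second, conjugate $A$ by $\operatorname{diag}(\theta^{i/p})$, where now $\theta<1$ and $\varrho/\theta<\varrho+\eta/2$. The result is a weighted shift with entries $\min(\beta_i,\varrho)/\theta$, plus a matrix $E$ with

$$\theta^2\|E\|_F^2\le\sum_i(\beta_i-\varrho)_+^2+\sum_{k<i}\theta^{2(i-k)/p}B_{ik}^2.$$

For any fixed $\eta'>0$, Chernoff bounds for independent $\chi$ and normal variables give $\|E\|_F^2\le\eta'q$ outside probability $e^{-cq^2}$. Weyl's majorant inequality compares the eigenvalues $\zeta_i$ with the singular values $s_i$ of the conjugated matrix:

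$$\sum_i(|\zeta_i|-\varrho/\theta)_+^2\le\sum_i(s_i-\varrho/\theta)_+^2\le\|E\|_F^2.$$

Taking $\eta'=\eta^3/4$ proves the claim.

The rate function is good and the constrained minimizer is unique. So there is $c>0$ such that, for small $\eta$, we have $\mathcal I\ge\mathcal I(\mu_x)+c$ on the closed set $\{\mu\notin\mathcal U:\mu(|z|>\varrho+\eta)\le\eta\}$. The large deviation upper bound and Eq. 25 then give $Q(\mu_A\notin\mathcal U)\le e^{-cq^2}$, with a new $c$.

Take $\delta$ as in Step 3. Since $\Phi\ge cq^2$, Eqs. 8 and 16 give

$$E[1_{\mathcal E}Z_n(\mu_A\notin\mathcal U)]\le e^{-\Phi-cq^2}.$$

By Eqs. 7 and 19, $Z_n\ge e^{-\Phi-o(q^2)}$ with probability tending to one. The theorem follows.

**End of Proof**

True modes slower than $\sigma$ become visible much earlier. For $\sigma<|a|<1$, put

$$\gamma(a)=1-\frac{\log|a|}{\log\sigma}\in(0,1).$$

**Theorem 4.3** *Let $m$ be fixed and $a_*>\sigma$. Let $n\to\infty$ with $q=n^{\alpha+o(1)}$, $\alpha>0$, and $K+r+1\le T=n^{o(1)}$. Then*

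$$F(n)=n^{\min(\alpha,\gamma(a_*))+o(1)}.$$

*Moreover, the following hold for every $\eta>0$.*

*(a) If $\alpha>\gamma(a_*)$, then a posteriori $A$ has no eigenvalue of modulus above $\sigma+\eta$.*

*(b) If $a$ is an eigenvalue of $A_*$ with $|a|>\sigma$ and $\alpha<\gamma(a)$, then a posteriori $A$ has an eigenvalue within $\eta$ of $a$.*

**Proof:** Write $\gamma=\gamma(a_*)$. We have $\sigma^K\asymp n^{-1/2}$, $a_*^K\asymp n^{(\gamma-1)/2}$ and $\Phi+R=n^{o(1)}$. Theorem 4.1 gives $F(n)=O(q)$.

For a second upper bound, apply Step 6 with $Y_j=W_j^*$ for $j<K$ and $Y_j=0$ afterwards. For any $\eta'>0$, taking $\sigma_2$ near $\sigma$ in Eq. 21 gives $\|V\|_F^2\le n^{\gamma+\eta'}$. Enlarge the constant in $J$ so that $\sigma_3^J\|V\|\le\varepsilon$. The translated event lies in $U(n^{(\gamma-1)/2+o(1)})$. Lemma 3.1(a) gives $F(n)\le n^{\gamma+o(1)}$.

Next fix $\sigma'\in(\sigma,1)$. Bai and Yin [2] proved that $\limsup_q\|A^k\|\le(k+1)\sigma^k$ almost surely for each fixed $k$. Hence, for a suitable $c'$ and large $q$, the set

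$$\mathcal A=\{A:\|(I-\zeta A)^{-1}\|\le c'\text{ for all }|\zeta|\le1/\sigma'\}$$

has prior probability at least $1/2$. Gaussian isoperimetry gives

$$\varphi\big(\operatorname{dist}_F(A,\mathcal A)>u\big)\le e^{-qu^2/(2\sigma^2)}. \tag{26}$$

A small enough perturbation at most doubles the resolvent bound. Thus, outside prior probability $e^{-cq}$, the spectral radius of $A$ is below $\sigma'$, and $\|CA^k\|\le c'(\sigma')^k$ for all $k$.

For the lower bound on $F(n)$, consider the block Hankel matrix $(W^*_{k+i+j})_{i,j<r}$. By observability and controllability, its norm is at least $c\|A_*^k\|\ge ca_*^k$. So some $j\in[K-2r,K)$ has $\|W_j^*\|\ge ca_*^K$.

Let $\delta$ be a small multiple of $a_*^K$. On $U(\delta)$, comparison of $W_jW_P^\top$ with its true value forces $\|CA^jD\|\ge ca_*^K$. Since $D$ is normal,

$$\varphi(U(\delta))\le e^{-cq}+c'\exp\big(-c(a_*/\sigma')^{2K}\big).$$

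Also $n\delta^2\asymp n^\gamma$. Eq. 9, with $\sigma'$ arbitrarily near $\sigma$, completes the estimate of $F(n)$.

In case (a), $F(n)=o(q)$. By Eq. 7 and $EZ_n(\mathcal S)=\varphi(\mathcal S)$, a set of prior probability $e^{-cq}$ has vanishing a posteriori probability. This proves (a).

In case (b), fix a large number $u$, on which the constants may now depend. Put $\delta=u\sqrt{q/n}$. We use $F(n)=O(q)$, Eqs. 7, 8 and 26, and normal tail bounds. They show that the following conditions fail with an expected a posteriori probability whose upper limit tends to zero as $u\to\infty$:

$$w\in U(\delta),\qquad\|C\|\le u,\qquad\|D\|\le u\sqrt q,\qquad A=A^\circ+E\ \text{ with }A^\circ\in\mathcal A,\ \|E\|_F\le u.$$

It suffices to show that, for large $n$, they force an eigenvalue near $a$.

For a square matrix $Y$, put $\det_2(I-Y)=\det(I-Y)e^{\operatorname{tr}Y}$. Carleman's inequalities [8] state that

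$$|{\det}_2(I-Y)|\le e^{\|Y\|_F^2/2},\qquad\|{\det}_2(I-Y)(I-Y)^{-1}\|\le e^{(1+\|Y\|_F^2)/2}.$$

Apply them to $h(\zeta)=\det_2\big(I-\zeta(I-\zeta A^\circ)^{-1}E\big)$. Both $h(\zeta)$ and $h(\zeta)(I-\zeta A)^{-1}$ are analytic and uniformly bounded on $|\zeta|\le1/\sigma'$. Also $h(0)=1$, and the zeros of $h$ are reciprocals of eigenvalues of $A$.

Put $\Lambda(\zeta)=C(I-\zeta A)^{-1}DW_P^\top$, whose Taylor coefficients are $W_jW_P^\top$. Its true counterpart $\Lambda^*$ has a pole at $1/a$, because the true system is observable and controllable and $W_P^*$ is invertible. Let $\chi$ be the least common denominator of the entries of $\Lambda^*$, and set

$$\Psi=h\chi(\Lambda-\Lambda^*).$$

This function is analytic and $O(\sqrt q)$ on the disc, so its $j$th coefficient is $O(\sqrt q(\sigma')^j)$. For $j<K$ that coefficient is also $O(\delta)$, because $w\in U(\delta)$ and the coefficients of $h\chi$ have bounded absolute sum. Choose $\sigma'<|a|$ near $\sigma$. Since $(\sigma/|a|)^K\asymp n^{-\gamma(a)/2}$ and $\alpha<\gamma(a)$,

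$$\|\Psi(1/a)\|\le c'\big(\delta|a|^{-K}+\sqrt q\,(\sigma'/|a|)^K\big)\to0.$$

On the other hand, $\Psi(1/a)=-h(1/a)\,(\chi\Lambda^*)(1/a)$, and the last factor is a fixed nonzero matrix. Thus $h(1/a)\to0$ uniformly. The functions $h$ are uniformly bounded with $h(0)=1$. By the theorems of Montel and Hurwitz, they have zeros tending to $1/a$.

**End of Proof**

## 5 Discussions and Conclusions

We begin with the cost of redundant states. The bound in [14] suggested that this cost is small. Corollary 4.1 shows, within its range of sequence lengths, that the answer depends on the noise channels. If their number is fixed and $a_*<\sigma$, the cumulative error at subexponential sample sizes is a multiple of $(\log n)^2$ that does not involve $q$. If $D$ is square and the true noise has full rank, each state costs $(p/4)\log(n/q)$ in the same range.

The corollary also tells us when the learning coefficient applies. In both cases of Eq. 22, $\kappa(s)$ is strictly below $\kappa(\infty)$ for small $s$. For $p=m=\rho=1$ and $\sigma^2=1/2$, Eq. 1 gives $x=1/2$ at $n=2^q$. Even with that many sequences, the averaged error is only half of the value predicted by the fixed-model limit.

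We turn to the hidden states. In the one-dimensional example of [14], a redundant state is silenced near $c=0$ or $d=0$, where its transition coefficient is unconstrained. With many states and $m=\rho=p$, Theorem 4.2 shows a collective effect: a fraction $x$ of the eigenvalues is pushed inward onto one circle. The averaged $nG(n)$ is $p/2$ times their number. For fixed $m$ and $a_*>\sigma$, Theorem 4.3 places the emergence of the slowest true mode at $n=q^{1/\gamma(a_*)+o(1)}$.

The results have three main limits. They determine $G(n)$ cumulatively and in logarithmic averages, rather than at each single $n$. Theorem 4.3(b) does not exclude additional outlying eigenvalues, so it does not give a consistent estimator of $r$. Priors with $\sigma\ge1$ are not covered.

In conclusion, under the assumptions of Theorem 4.1, the single formula of Eq. 10 describes the cumulative error, up to the stated remainder, from the wide limit to the singular limit.
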